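\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lopt}{\mathcal{L}^*_t}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Optimal Rate of Randomized\\ First-Order Methods for Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lacotte and Pilanci determined the best first-order method for least squares, and its rate, when the gradients are preconditioned by a fixed subsampled randomized Hadamard transform (SRHT). We give a self-contained proof that uses no free probability. A matrix identity and a count of repeated indices yield the limiting spectrum as seen from any initial error. One substitution in its Cauchy transform then yields the optimal method and its error. The error, previously known up to constant factors, equals $\rho_h^t/(1-\gamma+\gamma\rho_h^t)$, where $\rho_h$ is the rate and $\gamma$ is the aspect ratio of the data. We also supply a bound on the smallest eigenvalue that the original argument lacks, and we correct the method in the range where the limiting spectrum has an atom.
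\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times d}$ have rank $d$ and let $b\in\R^n$. This paper concerns iterative solvers for
\begin{equation}
x^*:=\argmin_{x\in\R^d}\Big\{f(x):=\tfrac12\|Ax-b\|^2\Big\}
\end{equation}
that draw one random embedding $S$ and use $H_S=A^\top S^\top SA$ in place of the Hessian. A \emph{first-order method} is any rule with
\begin{equation}\label{eq:class}
x_t\in x_0+H_S^{-1}\spn\{\nabla f(x_0),\dots,\nabla f(x_{t-1})\}.
\end{equation}

The embedding is the SRHT of Lacotte and Pilanci \cite{LP}. For $n$ a power of two, it is $S=BHDP$, where $H$ is the orthogonal Walsh--Hadamard matrix, $P$ is a uniform permutation matrix, $D$ is a diagonal matrix of uniform signs, and $B$ is a diagonal matrix of Bernoulli$(m/n)$ variables. All these choices are independent. Deleting the zero rows of $S$ does not affect $H_S$.

Suppose that $d/n\to\gamma$ and $m/n\to\xi$, with $0<\gamma<\xi<1$. The main result of \cite{LP}, Theorem~5 there, says that an explicit Heavy-ball method is asymptotically optimal in the class \eqref{eq:class}, and that its relative squared error after $t$ steps is of order $\rho_h^t$, where
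\[
\rho_h:=\rho\,\frac{1-\xi}{1-\gamma},\qquad \rho:=\frac\gamma\xi .
\]
The proof imports the Stieltjes transform of the limiting spectrum from \cite{LLDP}, which relies on the asymptotic liberation theorem of Anderson and Farrell \cite{AF}. It applies that theorem again, with an induction on noncommutative moments, to decouple the initial error from the sketch. It then constructs the orthogonal polynomials of the Marchenko--Pastur law, transports them through two changes of variable, and bounds the error by comparison with the Gaussian case. Our aim is to replace this chain by direct calculation.

\subsection{Notation, assumptions and standard inequalities}\label{sec:notation}

Let $U$ hold the $d$ left singular vectors of $A$. Put $C_S:=U^\top S^\top SU$ and $\Delta_t:=U^\top A(x_t-x^*)$, so that $\|\Delta_t\|^2=2(f(x_t)-f(x^*))$. The data $A,b$ are arbitrary. The point $x_0\ne x^*$ is deterministic or independent of $S$, with $\E\|\Delta_0\|^2<\infty$. Let $\mathcal P_t$ be the set of real polynomials of degree at most $t$ with $p(0)=1$. We abbreviate
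\[
\alpha:=\xi(1-\gamma),\qquad \beta:=\gamma(1-\xi),\qquad \delta:=\xi-\gamma=\alpha-\beta,\qquad \sigma:=\sqrt{\alpha\beta},
\]
so that $\rho_h=\beta/\alpha$. In calculations at fixed $n$, the letters $\gamma,\xi$ stand for $d/n,m/n$. Limits are taken as $n\to\infty$ with $t$ fixed. Since $n$ runs over powers of two, events of probability $1-O(n^{-1/6})$ almost surely hold for all large $n$, by Borel--Cantelli.

The SRHT proof uses three general concentration inequalities. Here $\varepsilon$ is a vector of independent uniform signs and $r>0$.
\begin{itemize}
\item \emph{Hoeffding} \cite{Ho}. We have $\PP(|a^\top\varepsilon|>r)\le2e^{-r^2/(2\|a\|^2)}$. The average of $k$ draws without replacement from a list of numbers in $[0,1]$ differs from its mean by more than $r$ with probability at most $2e^{-2kr^2}$.
\item \emph{Hanson--Wright} \cite{RV}. For a square matrix $M$ and an absolute constant $c_0>0$,
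\[
\PP(|\varepsilon^\top M\varepsilon-\tr M|>r)\le2\exp\big(-c_0\min\{r^2/\|M\|_F^2,\ r/\|M\|_2\}\big).
\]
\item \emph{Matrix Chernoff} \cite{Tr12}. If $Y_i\succeq0$ are independent $k\times k$ matrices with $\|Y_i\|_2\le r$ and $\sum_i\E Y_i=\theta I$, then $\sum_iY_i\succeq\frac\theta2I$ with probability at least $1-ke^{-\theta/(8r)}$.
\end{itemize}

\subsection{Overview of the results and of the proof}

\begin{enumerate}
\item \emph{The spectrum.} Alternating products of two centered projections compress to polynomials $q_k(C_S)$ with an explicit three-term recurrence (Lemma~\ref{lem:identity}). Counting indices shows that $v^\top q_k(C_S)v\to0$ for $k\ge1$ and any given unit vector $v$ (Lemma~\ref{lem:count}). The limit law is therefore the measure for which the $q_k$ are orthogonal. Since $v$ is arbitrary, there is nothing to decouple.
\item \emph{The method.} One generating function gives the optimal polynomials, the algorithm and the exact error (Lemma~\ref{lem:opt} and Theorem~\ref{thm:main}). The Gaussian result of \cite{LP} follows by letting $\xi\to0$.
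\item \emph{The inverse.} The iterates involve $C_S^{-1}$, which a limit law alone does not control. The exchange of a limit and a Neumann series in \cite[Appendix~D.1]{LP} leaves this point open. We show that $C_S$ is bounded below, by reusing the two lemmas of the first step (Theorem~\ref{thm:spectrum}).
\end{enumerate}

Our theorem covers all $0<\gamma<\xi<1$ and drops the assumptions of \cite{LP} on the mean and covariance of $x_0$. It makes two corrections to the original statement, and Appendix~\ref{app:compare} shows that both are needed.

First, $H_S$ is singular with positive probability, so the expected error needs a convention. We prove the limit almost surely, in expectation given an event of probability tending to one, and in plain expectation if the solver returns $x_0$ when it fails to improve on it. Second, our iteration is that of \cite{LP} when $\gamma+\xi\le1$. When $\gamma+\xi>1$, their iteration overlooks an atom of the spectrum and is not optimal, while ours still attains the rate $\rho_h$.

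\subsection{Other related work}

The limit law is due to Wachter \cite{Wa}. It was obtained for Fourier and Hadamard submatrices in \cite{Fa,AF}, and Dobriban and Liu \cite{DL} brought these tools to sketching. Its Jacobi matrix and continued fraction are known; see Dubbs and Edelman \cite{DE}.

The closest antecedent of our first step is Kunisky \cite[Theorems 1.5 and 1.9]{Ku}. He reduces convergence of the empirical spectrum to the vanishing of centered alternating traces, and checks this combinatorially for Bernoulli samples of incoherent frames. Lemma~\ref{lem:count} is a version of that estimate for quadratic forms. He identifies the limit through free probability or moment recursions, which Lemma~\ref{lem:identity} replaces. That lemma follows the non-backtracking polynomial method described by Sodin \cite{So}. The characteristic polynomial of its recurrence also appears in Yang \cite[Lemma~2]{Ya}, who bounds both spectral edges for a transform with two Hadamard rounds and a large oversampling constant. Our bound on the smallest eigenvalue combines sprinkling, a standard device for random graphs, with Tropp's use of row norms and matrix Chernoff \cite{Tr11}.

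Deriving an iteration from orthogonal residual polynomials is classical. The average-case formulation used in \cite{LP} and here comes from Pedregosa and Scieur \cite{PS}. Exact limits for conjugate gradients on sample covariance matrices appear in \cite{DT,PT}.

\section{Optimal first-order method for SRHT, Haar and Gaussian embeddings}

We start with the usual reduction to polynomials.

\begin{lemma}\label{lem:krylov}
If $C_S$ is invertible, every method \eqref{eq:class} satisfies $\Delta_t=p(C_S^{-1})\Delta_0$ for some $p\in\mathcal P_t$, which may depend on $S$ and on the data.
\end{lemma}
\begin{proof}
The matrix $M=U^\top A$ is invertible, $H_S=M^\top C_SM$, and $\nabla f(x_j)=M^\top\Delta_j$. Hence $MH_S^{-1}\nabla f(x_j)=C_S^{-1}\Delta_j$, and \eqref{eq:class} becomes $\Delta_t\in\Delta_0+C_S^{-1}\spn\{\Delta_0,\dots,\Delta_{t-1}\}$. Induct on $t$.
\end{proof}

\subsection{The SRHT case}

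Put $V:=HDPU$. Then $V^\top V=I$ and $C_S=V^\top BV$, so $0\preceq C_S\preceq I$. Center the projections $VV^\top$ and $B$, and form their alternating products:
\[
X:=VV^\top-\gamma I,\qquad Z:=B-\xi I,\qquad W_k:=Z(XZ)^{k-1}\quad(k\ge1).
\]
Define monic polynomials in $\lambda$ by $q_0=1$, $q_1=\lambda-\xi$, and
\begin{equation}\label{eq:q}
q_2=(\lambda-\alpha-\beta)q_1-\xi\beta,\qquad q_{k+1}=(\lambda-\alpha-\beta)q_k-\alpha\beta\,q_{k-1}\quad(k\ge2).
\end{equation}
The next two lemmas hold for any sampling rate $\xi\in(0,1)$.

\begin{lemma}\label{lem:identity}
For every $k\ge1$, we have $q_k(C_S)=V^\top W_kV$.
\end{lemma}
\begin{proof}
Let $M_k=V^\top W_kV$, so $M_1=C_S-\xi I$. Insert $Z^2=(1-2\xi)Z+\xi(1-\xi)I$ into $W_{k+1}=ZVV^\top W_k-\gamma Z^2(XZ)^{k-1}$. This gives
\[
M_{k+1}=\big(C_S-(\alpha+\beta)I\big)M_k-\xi\beta\,V^\top(XZ)^{k-1}V .
\]
The matrix $V^\top(XZ)^{k-1}V$ is $I$ for $k=1$. For $k\ge2$ it is $(1-\gamma)M_{k-1}$, because $V^\top X=(1-\gamma)V^\top$. Thus $M_k$ obeys \eqref{eq:q}.
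\end{proof}

\begin{lemma}\label{lem:count}
Let $K:=\lfloor\sqrt{\log n}\rfloor$, and fix a set $\mathcal V$ of at most $n$ unit vectors in $\R^d$. With probability $1-O(n^{-1/6})$,
\[
|w^\top W_kw|\le n^{-1/5}\quad\text{for all }1\le k\le K\text{ and all }w\in\{Vv:v\in\mathcal V\}\cup\{Xe_1,\dots,Xe_n\}.
\]
\end{lemma}
The proof, in Appendix~\ref{app:count}, bounds a fourth moment term by term.

Let $J$ be the bounded symmetric tridiagonal operator on $\ell^2(\{0,1,\dots\})$ with diagonal $(\xi,\alpha+\beta,\alpha+\beta,\dots)$ and off-diagonal $(\sqrt{\xi\beta},\sigma,\sigma,\dots)$. Define $\mu$ as its spectral measure at $e_0$. By \eqref{eq:q}, $q_k(J)e_0=\sqrt{\xi\beta}\,\sigma^{k-1}e_k$ for $k\ge1$. Therefore
\begin{equation}\label{eq:orth}
\text{the $q_k$ are orthogonal in $L^2(\mu)$, and }\ \|q_k\|_{L^2(\mu)}\ge\sigma^k\quad(k\ge0).
\end{equation}
Set $\lambda_h:=(\sqrt\alpha-\sqrt\beta)^2>0$ and $\Lambda_h:=(\sqrt\alpha+\sqrt\beta)^2\le1$.

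\begin{theorem}\label{thm:law}
The Cauchy transform $G(\zeta):=\int(\zeta-\lambda)^{-1}\,d\mu(\lambda)$ is given by
\begin{equation}\label{eq:G}
G(\zeta)=\frac{z}{(1+\beta z)(1-\gamma\xi z)},\qquad\text{where}\quad\zeta=\frac{(1+\alpha z)(1+\beta z)}{z},\quad 0<|z|<\frac1\sigma .
\end{equation}
The measure $\mu$ consists of an atom of mass $(\gamma+\xi-1)_+/\gamma$ at $1$ and the density
\[
f_h(\lambda)=\frac{\sqrt{(\Lambda_h-\lambda)(\lambda-\lambda_h)}}{2\pi\gamma\,\lambda(1-\lambda)},\qquad\lambda_h<\lambda<\Lambda_h .
\]
\end{theorem}
\begin{proof}
Let $J_1$ be $J$ without its first row and column. The same deletion leaves $J_1$ unchanged. For large $\zeta$, let $z$ be the top left entry of $(\zeta-J_1)^{-1}$. Two Schur complements give
\begin{equation}\label{eq:schur}
1/z=\zeta-\alpha-\beta-\alpha\beta z,\qquad 1/G=\zeta-\xi-\xi\beta z ,
\end{equation}
which rearrange to \eqref{eq:G}. The Joukowski map $z\mapsto\zeta$ sends the punctured disc conformally onto $\mathbb C\setminus[\lambda_h,\Lambda_h]$, so the formula extends by analytic continuation. Appendix~\ref{app:law} reads off the density and the atom.
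\end{proof}

\begin{theorem}\label{thm:spectrum}
There is a constant $c_*=c_*(\gamma,\xi)\in(0,\lambda_h)$ such that, for any deterministic sequence of unit vectors $v=v_n\in\R^d$, the following hold almost surely.
\begin{enumerate}
\item[(i)] For every polynomial $p$, both $v^\top p(C_S)v$ and $\frac1d\tr p(C_S)$ converge to $\int p\,d\mu$.
\item[(ii)] The event $\mathcal E:=\{C_S\succeq c_*I\}$ occurs for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\mathcal V=\{v,e_1,\dots,e_d\}$. By Lemmas~\ref{lem:identity} and~\ref{lem:count}, $v^\top q_k(C_S)v$ and $\frac1d\tr q_k(C_S)$ tend to zero for each $k\ge1$. Expand $p$ in the basis $\{q_k\}$. The coefficients are continuous in $(\gamma,\xi)$, and that of $q_0$ is $\int p\,d\mu$ by \eqref{eq:orth}. This proves (i). Part (ii) is proved in Appendix~\ref{app:edge}.
\end{proof}

In particular, $\mu$ is the limiting spectral distribution of $C_S$. This recovers the density of \cite[Theorem~3]{LP}, together with the atom.

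\subsubsection{Optimal polynomials and the exact error}

For a function $p$ of the variable $x$, write $\langle p\rangle:=\int p(1/\lambda)\,d\mu(\lambda)$. Lemma~\ref{lem:krylov} and Theorem~\ref{thm:spectrum} lead to the problem
\[
\Lopt:=\min_{p\in\mathcal P_t}\langle p^2\rangle .
\]
Put $g:=\gamma(1-\gamma)$ and $N(s):=(1-\alpha s)(1-\beta s)$. Define polynomials $Q_t$ by
\begin{equation}\label{eq:F}
F(s,x):=\sum_{t\ge0}Q_t(x)s^t=\frac{1-gs}{N(s)+\delta^2sx}.
\end{equation}
Equivalently, $Q_0=1$, $Q_1=\alpha+\beta-g-\delta^2x$, and
\begin{equation}\label{eq:Q}
Q_t=(\alpha+\beta-\delta^2x)Q_{t-1}-\alpha\beta\,Q_{t-2}\qquad(t\ge2).
\end{equation}
Since $1-gs=(1-\gamma)(1-\beta s)+\gamma(1-\alpha s)$, their values at zero are
\[
u_t:=Q_t(0)=(1-\gamma)\alpha^t+\gamma\beta^t .
\]

\begin{lemma}\label{lem:opt}
Let $R_t:=Q_t/u_t\in\mathcal P_t$. For every $p\in\mathcal P_t$,
\begin{equation}\label{eq:pyth}
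\langle p^2\rangle=\frac{\beta^t}{u_t}+\langle(p-R_t)^2\rangle .
\end{equation}
\end{lemma}
\begin{proof}
For small $s$, take $z=-\dfrac{1-\alpha s}{\alpha(1-\beta s)}$ in \eqref{eq:G}. This is allowed because $\alpha>\sigma$. We have
\[
1+\alpha z=\frac{\delta s}{1-\beta s},\qquad 1+\beta z=\frac{\delta}{\alpha(1-\beta s)},\qquad 1-\gamma\xi z=\frac{1-gs}{(1-\gamma)(1-\beta s)} .
\]
Thus $\zeta=-\delta^2s/N$ and $G(\zeta)=-(1-\gamma)N/(\delta(1-gs))$. It follows that
\[
\langle xF\rangle=\int\frac{1-gs}{N\lambda+\delta^2s}\,d\mu(\lambda)=-\frac{1-gs}{N}\,G(\zeta)=\frac{1-\gamma}{\delta}.
\]
This does not depend on $s$, so $\langle xQ_t\rangle=0$ for all $t\ge1$. By \eqref{eq:Q}, $xQ_t$ is a combination of $Q_{t-1},Q_t,Q_{t+1}$. Induction on $j$ therefore gives $\langle x^jQ_t\rangle=0$ whenever $1\le j\le t$.

Next, \eqref{eq:F} gives $N\langle F\rangle=1-gs-\delta^2s\langle xF\rangle=1-\alpha s$. Hence $\langle F\rangle=1/(1-\beta s)$, that is, $\langle Q_t\rangle=\beta^t$. So $\langle pR_t\rangle=\beta^t/u_t$ for every $p\in\mathcal P_t$, including $p=R_t$. Expanding $\langle(p-R_t)^2\rangle$ gives \eqref{eq:pyth}.
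\end{proof}

Set
\[
a_t:=(\alpha+\beta)\frac{u_{t-1}}{u_t},\qquad b_t:=-\delta^2\,\frac{u_{t-1}}{u_t}.
\]
Then $R_1=1+b_1x$, and dividing \eqref{eq:Q} by $u_t$ gives $R_t=(a_t+b_tx)R_{t-1}+(1-a_t)R_{t-2}$. By the calculation in Lemma~\ref{lem:krylov}, the following iterates satisfy $\Delta_t=R_t(C_S^{-1})\Delta_0$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1.} Optimal method for the SRHT, with $\gamma=d/n$ and $\xi=m/n$.
\begin{enumerate}
\item Draw $S$ and factor $H_S$. If it is singular, return $\widehat x_t=x_0$.
\item Set $x_1=x_0+b_1H_S^{-1}\nabla f(x_0)$.
\item For $j=2,\dots,t$, set $x_j=x_{j-1}+b_jH_S^{-1}\nabla f(x_{j-1})+(1-a_j)(x_{j-2}-x_{j-1})$.
\item Return $\widehat x_t=x_t$ if $f(x_t)\le f(x_0)$, and $\widehat x_t=x_0$ otherwise.
\end{enumerate}
\end{minipage}}
\end{center}
Write $\widehat\Delta_t:=U^\top A(\widehat x_t-x^*)$ for the error of the output.

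\begin{theorem}[Main theorem]\label{thm:main}
For all $0<\gamma<\xi<1$ and $t\ge1$,
\[
\Lopt=\frac{\rho_h^t}{1-\gamma+\gamma\rho_h^t},\qquad\text{and hence}\qquad\rho_h^t\le\Lopt\le\frac{\rho_h^t}{1-\gamma}.
\]
Algorithm 1 attains this error: $\|\Delta_t\|^2/\|\Delta_0\|^2\to\Lopt$ almost surely, and
\[
\lim_{n\to\infty}\frac{\E\big[\|\Delta_t\|^2\mid\mathcal E\big]}{\E\|\Delta_0\|^2}=\lim_{n\to\infty}\frac{\E\|\widehat\Delta_t\|^2}{\E\|\Delta_0\|^2}=\Lopt .
\]
It is asymptotically optimal. For every method \eqref{eq:class}, even one whose coefficients depend on $S$ and on the data, the lower limit of the relative error is at least $\Lopt$. This holds almost surely and for the ratio of expectations, with or without conditioning on $\mathcal E$.
\end{theorem}
\begin{proof}
The value of $\Lopt$ is given by Lemma~\ref{lem:opt}. Fix a sequence of unit vectors $v$. By the Weierstrass theorem, Theorem~\ref{thm:spectrum}(i) extends to continuous functions on $[0,1]$, such as $\max(\lambda,c_*)^{-j}$. With part (ii), this gives $v^\top C_S^{-j}v\to\langle x^j\rangle$ almost surely. The form $p\mapsto\langle p^2\rangle$ is positive definite on polynomials of degree at most $t$, because $\mu$ has infinite support. Hence, almost surely and uniformly over these polynomials,
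\begin{equation}\label{eq:uniform}
\|p(C_S^{-1})v\|^2=(1+o(1))\,\langle p^2\rangle .
\end{equation}
By Lemma~\ref{lem:opt} and the continuity of $R_t$ in $(\gamma,\xi)$, both
\[
r_n(v):=\|R_t(C_S^{-1})v\|^2\qquad\text{and}\qquad\underline r_n(v):=\min_{p\in\mathcal P_t}\|p(C_S^{-1})v\|^2
\]
tend to $\Lopt$. Condition on the initial points and take $v=\Delta_0/\|\Delta_0\|$. Then $r_n$ is the relative error of the iterate $x_t$ of Algorithm 1, and $\underline r_n$ is a lower bound for every method by Lemma~\ref{lem:krylov}. This proves the almost sure claims.

The variables $r_n\mathbf 1_{\mathcal E}$ and $\underline r_n\mathbf 1_{\mathcal E}$ are bounded uniformly in $n$ and $v$. So is the relative error of $\widehat x_t$, which is at most $1$ and equals $\min(1,r_n)$ on $\mathcal E$. By bounded convergence, all three have means tending to $\Lopt$. This convergence is uniform in $v$, since the sequence was arbitrary. Multiply by $\|\Delta_0\|^2$, average over $x_0$, and use $\PP(\mathcal E)\to1$.
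\end{proof}

Preconditioned conjugate gradients attains $\underline r_n$ \cite[Theorem~3.1]{LP19}, so its limiting error is also exactly $\Lopt$.

\subsection{The Haar and Gaussian cases}

The corresponding results of \cite{LP} for the other two embeddings follow, and they need no conditioning. A Haar embedding consists of $m$ rows of a uniform orthogonal matrix. A Gaussian embedding is an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries.

\begin{corollary}\label{cor:other}
Among methods \eqref{eq:class} with fixed coefficients, the least value of $\lim_n\E\|\Delta_t\|^2/\E\|\Delta_0\|^2$ is $\Lopt$ for Haar embeddings and $\rho^t$ for Gaussian embeddings. It is attained by the iteration of Algorithm 1, with $a_j=1+\rho$ and $b_j=-(1-\rho)^2$ in the Gaussian case.
\end{corollary}
The deduction is in Appendix~\ref{app:other}.

\appendix

\section{Proofs of the main results}

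\subsection{End of the proof of Theorem~\ref{thm:law}}\label{app:law}

We apply Stieltjes inversion to \eqref{eq:G}. Put $\chi=(1-\gamma)(1-\xi)$, so that $\gamma\xi\chi=\sigma^2$ and $\gamma\xi+\chi=1-\alpha-\beta$. A point $\lambda\in(\lambda_h,\Lambda_h)$ corresponds to $|z|=1/\sigma$ with $\lambda=\alpha+\beta+2\sigma^2\operatorname{Re}z$. There,
\[
|1+\beta z|^2=\frac\lambda\alpha,\qquad|1-\gamma\xi z|^2=\frac{1-\lambda}\chi,\qquad|\operatorname{Im}z|=\frac{\sqrt{(\Lambda_h-\lambda)(\lambda-\lambda_h)}}{2\sigma^2}.
\]
So $|G|^2=(1-\gamma)/(\gamma\lambda(1-\lambda))$. By \eqref{eq:schur}, the density is $\pi^{-1}|\operatorname{Im}G|=\pi^{-1}|G|^2\,\xi\beta\,|\operatorname{Im}z|=f_h(\lambda)$.

The endpoints carry no mass, because there $G$ has at most a simple pole in $z$ while $d\zeta/dz=0$. Outside $[\lambda_h,\Lambda_h]$, mass can only come from a pole of $G$ in the disc. Since $\beta<\sigma$, the only candidate is $z=1/(\gamma\xi)$, which lies in the disc exactly when $\gamma+\xi>1$. As $\zeta-1=(1-\gamma\xi z)(1-\chi z)/z$, this pole is at $\zeta=1$, with residue $(1-\chi z)/(1+\beta z)=(\gamma+\xi-1)/\gamma$. \qed

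\subsection{Proof of Theorem~\ref{thm:spectrum}(ii)}\label{app:edge}

We sample the rows in two rounds. The first leaves a subspace of poorly preserved directions, on which every row of $V$ has a small projection. Matrix Chernoff then shows that the second round preserves this subspace.

Write $B=\max(B',B'')$ entrywise, where $B',B''$ are independent Bernoulli diagonal matrices with rates $\xi'=(\gamma+\xi)/2$ and $\theta=(\xi-\xi')/(1-\xi')$. In this proof, $Z,W_j,q_j,\mu,\sigma$ refer to $B'$ and $\xi'$, and $\ell$ is the corresponding lower edge $\lambda_h$. Thus $\mu$ is supported in $[\ell,1]$. The numbers $\ell,\sigma,\theta$ have limits in $(0,1)$. Put $C'=V^\top B'V$ and $y_i=V^\top e_i$, and let $\Pi$ be the spectral projection of $C'$ for $[0,\ell/2]$.

\emph{First round.} Assume the event of Lemma~\ref{lem:count} for $B'$. We have $Vy_i=w+\gamma e_i$ with $w=Xe_i$. For $3\le j\le K$, Lemma~\ref{lem:identity} gives
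\[
y_i^\top q_j(C')y_i=w^\top W_jw+2\gamma Z_{ii}\,w^\top W_{j-1}w+\gamma^2Z_{ii}^2\,w^\top W_{j-2}w ,
\]
which is at most $4n^{-1/5}$ in absolute value. For $j\le2$ the left side is $O(1)$, since $\|y_i\|\le1$ and $\|C'\|_2\le1$. By \eqref{eq:orth} and Cauchy--Schwarz, the coefficient of $q_j$ in $(1-\lambda)^K$ is at most $(1-\ell)^K\sigma^{-j}$ in absolute value. Hence
\[
(1-\ell/2)^K\|\Pi y_i\|^2\le y_i^\top(I-C')^Ky_i\le(1-\ell)^K\big(O(1)+4K\sigma^{-K}n^{-1/5}\big).
\]
The last bracket is $O(1)$ because $K=\lfloor\sqrt{\log n}\rfloor$. So $\max_i\|\Pi y_i\|^2$ is exponentially small in $K$, and in particular it is $o(1/\log n)$.

\emph{Second round.} Given $V$ and $B'$, the matrices $B''_{ii}\,\Pi y_iy_i^\top\Pi$ are independent, and their means sum to $\theta\Pi$. Matrix Chernoff on the range of $\Pi$ gives $\Pi V^\top B''V\Pi\succeq\frac\theta2\Pi$ with probability $1-O(1/n)$.

On these events, let $u$ be any unit vector and put $s=\|BVu\|$. Since $B\succeq B'$ and $B\succeq B''$,
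\[
\sqrt{\ell/2}\,\|u-\Pi u\|\le\|B'Vu\|\le s,\qquad\sqrt{\theta/2}\,\|\Pi u\|\le\|B''V\Pi u\|\le s+\|u-\Pi u\| .
\]
Thus $1\le\|\Pi u\|+\|u-\Pi u\|\le5s/\sqrt{\ell\theta}$. This means $C_S\succeq(\ell\theta/25)I$, with probability $1-O(n^{-1/6})$. Any sufficiently small $c_*>0$ now works, by Borel--Cantelli. \qed

\section{Proofs of intermediate and auxiliary results}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $\epsilon=n^{-1/2}\log n$. We first show that all entries of $X$ and of the vectors $Vv$, $v\in\mathcal V$, are at most $\epsilon$ in absolute value, with probability $1-O(1/n)$.

Condition on $P$ and put $T=PUU^\top P^\top$. An entry of $Vv$ is a sum of random signs whose coefficient vector has squared norm $1/n$, so Hoeffding's inequality applies. The entry $(VV^\top)_{ij}$ is a quadratic form in the signs, with matrix $(H_{ik}T_{kl}H_{jl})_{k,l}$. This matrix has operator norm $1/n$ and squared Frobenius norm $d/n^2$. By Hanson--Wright, the entry is within $\epsilon/2$ of $\sum_kH_{ik}H_{jk}T_{kk}$.

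For $i=j$, that sum equals $\gamma$. For $i\ne j$, the product $H_{ik}H_{jk}$ is $1/n$ for half of the indices $k$ and $-1/n$ for the others. As a function of $P$, the sum is then the average of a uniformly random half of the diagonal of $UU^\top$, minus its mean $\gamma$. By Hoeffding's inequality it is at most $\epsilon/2$ in absolute value. Each of these $O(n^2)$ estimates fails with probability $e^{-\Omega(\log^2n)}$, which proves the claim.

Now fix such a $V$, so that every $w$ in the statement has entries bounded by $\epsilon$. Expand the fourth power of
\[
w^\top W_kw=\sum_{i_1,\dots,i_k}w_{i_1}X_{i_1i_2}\cdots X_{i_{k-1}i_k}w_{i_k}\;Z_{i_1i_1}\cdots Z_{i_ki_k}.
\]
The $Z_{ii}$ are independent, centered and bounded by $1$. A term therefore has mean zero unless each value among its $4k$ indices occurs at least twice. Such a term uses at most $2k$ values, so there are at most $n^{2k}(2k)^{4k}$ of them. Uniformly in $k\le K$,
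\[
\E_B(w^\top W_kw)^4\le n^{2k}(2k)^{4k}\epsilon^{4k+4}=n^{-2}(2k)^{4k}(\log n)^{4k+4}\le n^{-2+o(1)} .
\]
Markov's inequality gives $\PP_B(|w^\top W_kw|>n^{-1/5})\le n^{-6/5+o(1)}$. A union bound over the at most $2nK$ pairs $(w,k)$ finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:other}}\label{app:other}

For both embeddings and a fixed polynomial $p$, rotation invariance gives $\E\|p(C_S^{-1})v\|^2=\frac1d\E\tr p(C_S^{-1})^2$ for unit $v$. Let $\Gamma$ be an $n\times d$ standard Gaussian matrix, with first $m$ rows $\Gamma_1$. Then $C_S$ has the law of $(\Gamma^\top\Gamma)^{-1/2}\Gamma_1^\top\Gamma_1(\Gamma^\top\Gamma)^{-1/2}$ in the Haar case, and of $\Gamma_1^\top\Gamma_1/m$ in the Gaussian case. Each fixed moment of $\|\Gamma\|_2/\sqrt n$ and of $\sqrt n\|\Gamma_1^\dagger\|_2$ is bounded for large $n$, by the Gaussian tail bounds in \cite[Section~10.1]{HMT}. The same then holds for $\|C_S^{-1}\|_2$. So the expected trace converges to the integral of $p(1/\lambda)^2$ against the limiting spectral distribution.

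An SRHT multiplied on the right by an independent uniform orthogonal matrix is a Haar embedding with $\tr B=m+o(n)$ rows. A perturbation of rank $o(n)$ does not change the limiting spectral distribution. By Theorem~\ref{thm:spectrum}, the Haar limit is therefore $\mu$, and Lemma~\ref{lem:opt} applies.

The Gaussian limit is the Marchenko--Pastur law \cite{MP}, with density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\rho\lambda)$ between $\lambda_\pm=(1\pm\sqrt\rho)^2$. Put $\gamma=\rho\xi$ and let $\xi\to0$. The densities $\xi f_h(\xi\lambda)$ converge boundedly to this one, with supports in a fixed compact subset of $(0,\infty)$. Also $\Lopt\to\rho^t$, $a_j\to1+\rho$ and $b_j/\xi\to-(1-\rho)^2$. Rescale $\lambda$ by $\xi$ in \eqref{eq:pyth} and pass to the limit. \qed

\subsection{Comparison with the statement of Lacotte and Pilanci}\label{app:compare}

Nothing in this subsection is used in the proofs above.

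\paragraph{The iterations agree when $\gamma+\xi\le1$.}
Put $\bar g=\xi(1-\xi)$ and $M=\max(g,\bar g)$. Then
\[
g\bar g=\alpha\beta,\qquad g+\bar g+\delta^2=\alpha+\beta,\qquad\bar g-g=\delta(1-\gamma-\xi).
\]
The parameters of \cite[Section~2.2.1]{LP} are $\tau=\beta/\alpha$ and $c=\delta^2/\alpha$. Since $(1\pm\sqrt\tau)^2-c=(\sqrt{\bar g}\pm\sqrt g)^2/\alpha$, their remaining parameters are $\omega=\alpha/M$ and $\kappa=\alpha\beta/M^2$. Their residual polynomial is $\widetilde Q_t/\widetilde Q_t(0)$, where $\widetilde Q_t(x)=M^t\Pi_t(\omega c(x-1))$ and $\Pi_t$ is defined in their Theorem~4. These polynomials satisfy \eqref{eq:Q}, starting from
\[
\widetilde Q_0=1,\qquad\widetilde Q_1=\alpha+\beta-\min(g,\bar g)-\delta^2x .
\]
If $\gamma+\xi\le1$, then $g\le\bar g$ and $\widetilde Q_t=Q_t$.

\paragraph{Their iteration is not optimal when $\gamma+\xi>1$.}
Now $\bar g<g$, and the recurrence gives $\widetilde Q_t(1)=g^t$ and $\widetilde Q_t(0)=\xi\alpha^t+(1-\xi)\beta^t\le\alpha^t$. By \eqref{eq:uniform}, the atom alone contributes at least $\mu(\{1\})\rho^{2t}$ to the limiting error, and $\rho^2=\rho_h\,g/\bar g>\rho_h$.

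Their estimate for the variational problem with the density $f_h$ alone remains true. The substitution $(\gamma,\xi)\mapsto(1-\xi,1-\gamma)$ preserves $\alpha$ and $\beta$, removes the atom, and multiplies $f_h$ by a constant. So Lemma~\ref{lem:opt} shows that this minimum is also of order $\rho_h^t$.

\paragraph{The expectation needs a convention.}
The event $B=0$ has positive probability, and conditioning only on invertibility of $H_S$ is not enough. Fix a possible outcome $S_0$ with $m$ nonzero rows $s_1,\dots,s_m$, and a unit vector $s_0\in\ker S_0$. Let $A=U$ have columns $\sqrt\eta\,s_1+\sqrt{1-\eta}\,s_0,\ s_2,\dots,s_d$, where $0<\eta<1$. Take $b=0$ and $x_0\sim\mathcal N(0,I)$, which meets the assumptions of \cite{LP}.

Then $C_{S_0}=\diag(\eta,1,\dots,1)$. This single outcome contributes at least $\PP(S=S_0)(1+b_1/\eta)^2/d$ to $\E\|\Delta_1\|^2/\E\|\Delta_0\|^2$. The contribution tends to infinity if $\eta=\eta_n$ decreases fast enough.

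\end{document}
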